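# INFERENCE IN ADDITIVELY SEPARABLE MODELS WITHOUT SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the response $g$ to a continuous treatment in the model $E[y|x,z]=g(x)+z'\beta$, where the number $p$ of controls may far exceed the sample size $n$. Neither the outcome equation nor the treatment equation is assumed sparse. Instead, the treatment is a linear index of the controls plus independent noise with a smooth unknown density. The controls are bounded and satisfy a condition that allows well conditioned weak dependence and common factors. Under these conditions $g$ can be recovered up to a single scalar. With Gaussian noise this scalar is the slope of a linear trend and cannot be estimated. It can be estimated if the second derivative of the log noise density is not periodic and some control has nonvanishing covariance with the treatment. A Lipschitz, $\alpha$-smooth $g$ is then estimated on compact intervals at the classical rate $n^{-\alpha/(2\alpha+1)}$, provided $\log p=o(n^{1/(2\alpha+1)})$, and undersmoothing gives asymptotically normal pointwise inference. Lower bounds show that neither identifying condition can be removed.

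**Key words:** nonparametric regression, additively separable models, dense confounding, series estimation, minimax rates

## 1. Introduction

Researchers often want the entire response of an outcome $y$ to a continuous treatment $x$, but can regard $x$ as randomly assigned only after conditioning on many controls $z\in\mathbb R^p$. Kozbur (2013, 2021) showed that, in an additively separable model, series estimates of the response keep their usual rates and Gaussian limits when $p\gg n$. His procedure extends the post-double selection of Belloni, Chernozhukov and Hansen (2014). It needs a sparse approximation to the contribution of the controls, and sparse approximations to the regressions of functions of $x$ on the controls. Later work on one component of a high dimensional additive model varies the second requirement and keeps the first (Guo, Yuan and Zhang (2019), Lu, Kolar and Liu (2020), Bach et al. (2020), Gregory, Mammen and Wahl (2021)).

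More is known about a linear treatment effect. One equation may be dense if the other is sparse (Zhu and Bradic (2018), Bradic et al. (2019), Xiong et al. (2026)), and both may be dense if $p<n$ (Cattaneo, Jansson and Newey (2018)). With Gaussian data, large $p$ and two dense equations, consistent estimation is impossible (Bradic, Fan and Zhu (2022)). Independent non-Gaussian treatment noise reduces sensitivity to errors in the nuisance regressions, but the bounds of Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) still need those errors to be small. These results suggest that estimating a whole function without sparsity is hopeless.

This paper shows that, for a large class of designs, sparsity is needed for at most one number. The treatment is assumed to be a linear index of the controls plus independent smooth noise. The controls are bounded and obey a dependence condition (Assumption 3). The two coefficient vectors are restricted only through the variances they explain, so neither need be consistently estimable. There are three findings.

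1. The data determine a line of functions that passes close to $g$. The error due to the controls is essentially $\sqrt{\log p/n}+n^{-1/2+\kappa}$, for any $\kappa>0$. The average derivative of $g$ locates it on this line.
2. With Gaussian noise, movement along the line only adds an affine function. The curvature of $g$ can be estimated at the classical rate when $\log p=o(n^{1/(2\alpha+1)})$, although its slope cannot be estimated at all.
3. If the second derivative of the log noise density is not periodic, and some control has nonvanishing covariance with the treatment, then all of $g$ can be estimated at that rate for the same range of $p$. If either condition is dropped and $p\ge n^5$, no estimator is uniformly consistent.

The argument rests on the first stage operator $T$, which Kozbur (2013) assumes to be sparse. Here it is shown to be a rank one operator plus a remainder with bounded $\ell_1$ norm. For Gaussian regressors the remainder vanishes (Brillinger (1982)). Related approximate statements appear in Hall and Li (1993) and Erdogdu, Dicker and Bayati (2016). The proof below uses a covariance expansion in the manner of Chatterjee (2008), with dependence coefficients like those of Wu (2005).

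The estimator combines differencing (Yatchew (1997)) with an averaged $q$-norm gradient recursion (Polyak and Juditsky (1992), Gentile (2003)). Online methods are also used to enforce many moment conditions in Gupta et al. (2022). Identification through non-normality goes back to Reiersøl (1950).

## 2. A high dimensional additively separable model

The model is
$$y=g(x)+z'\beta+\epsilon,\qquad x=u+v,\qquad u=z'\gamma. \tag{1}$$
The vector $z$ plays the role of Kozbur's second dictionary and may contain transformations of underlying covariates. Any variable of the form $z'a$ is called an *index*. Write $\|\cdot\|$ and $\|\cdot\|_k$ for the $L^2$ and $L^k$ norms of random variables, and $|\cdot|_k$ for the $\ell_k$ norm of vectors.

Let $T$ be the $L^2$ projection onto the indices and let $P$ be conditional expectation given $x$. Let $f$ be the density of $x$ and $\ell=-f'/f$ its score, so that $E[\phi(x)\ell(x)]=E[\phi'(x)]$ for Lipschitz $\phi$. The *imbalance* of a variable $W$ is
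$$B(W)=\max_{j\le p}|E[z_jW]|.$$

To see why one number matters, take independent standardized controls. A Taylor expansion suggests that the coefficient of $z_j$ in $T\phi(x)$ is $\gamma_jE[\phi'(x)]+O(\gamma_j^2)$. Although $\sum_j|\gamma_j|$ may be enormous, $\sum_j\gamma_j^2$ is bounded. So every function with zero average derivative has a first stage with bounded $\ell_1$ norm, and is nearly uncorrelated with any index of small imbalance. It is then enough to make the error $z'(\beta-\hat\beta)$ balanced. It need not be small.

## 3. Estimation

Split the sample into eight blocks of size $m=\lfloor n/8\rfloor$. The tuning parameters are a constant $\kappa\in(0,1/2)$, an accuracy $\delta=\delta_n$, a fixed integer $A$ and a number $K=K_n$ of subintervals. Put $R=n^{\kappa/3}$. Any estimate left undefined below is set to zero.

**3.1. The score and matched pairs.** From block 1 compute a kernel density estimate $\hat f$. Use bandwidth $1/R$ and a smooth kernel of order at least $3/\kappa$ supported in $[-1,1]$. Let $\hat\ell$ be $-\hat f'/(\max\{\hat f,0\}+n^{-2})$, truncated to $[-R,R]$.

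Cut the real line into cells at every $\lceil R\rceil$-th order statistic of $x$ in block 1, and merge the last two cells. Within each cell, pair the $k$-th observation from block 2 with the $k$-th observation from blocks 3 and 4, in sampling order. Pair block 5 with blocks 6 and 7 in the same way. If a variable equals $W$ at an observation and $W^\circ$ at its partner, write $\widetilde W=(W-W^\circ)/\sqrt2$.

**3.2. Double balancing.** Let $q=\log p$, $\Psi(G)=|G|_q^2/2$ and $\eta=1/(m\delta^2)$. Given inputs $\xi_i\in\mathbb R^p$, run the following recursion through the first set of pairs:
$$G_0=0,\qquad a_i=\eta\nabla\Psi(G_{i-1}),\qquad G_i=G_{i-1}+\xi_i-\tilde z_i\tilde z_i'a_i. \tag{2}$$
Its output is $\bar a=\sum_{i\le m}a_i/m$. Two runs replace the two selection steps.

1. *Reduced form step.* The input $\xi_i=\tilde z_i\tilde y_i$ gives $\hat\beta$.
2. *First stage step.* The input $\xi_i=z_i\hat\ell(x_i)$ gives $\hat\pi$.

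These estimates define a line of adjusted outcomes,
$$y(t)=y-z'(\hat\beta+t\hat\pi)-t\hat\ell(x),\qquad t\in\mathbb R.$$

**3.3. The remaining scalar and the series estimator.** Let $E_m$ denote the average over the second set of pairs. Three rules for choosing $\hat t$ are considered.

(a) If $E[g'(x)]$ is known, solve $E_m[\hat\ell(x)y(t)]=E[g'(x)]$.

(b) If $v$ is Gaussian, set $\hat t=0$.

(c) Otherwise, let $\mathcal X_A$ contain the sine and cosine of $(k_0x+z'k)/A^2$ for all integer vectors with $|k_0|+|k|_1\le A^3$. For $\chi\in\mathcal X_A$ form the affine function of $t$
$$\hat M_\chi(t)=E_m\big[\tilde\chi\{\tilde y-\tilde z'(\hat\beta+t\hat\pi)\}+t\{\chi\hat\ell(x)-\partial_x\chi\}\big].$$
Choose the $\chi$ whose slope is largest in absolute value. Let $\hat D$ be that slope and $\hat t$ the root.

Finally, fix a compact interval $I$ and divide it into $K$ equal subintervals. The first dictionary consists of polynomials on these subintervals, of a fixed degree no smaller than the smoothness $\alpha$ of $g$. The estimator $\hat g$ is the least squares fit of $y(\hat t)$ on this dictionary, using the observations of block 8 with $x_i\in I$.

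## 4. Regularity and approximation conditions

The distribution of the data may depend on $n$. The constants $c,C,C_k>0$ may not, so the results hold uniformly over the distributions allowed.

**4.1. Conditions concerning the outcome and the treatment.**

**Assumption 1.** *The observations are i.i.d. and satisfy (1), with $v$ independent of $z$ and $\|z'\beta\|+\|u\|\le C$. The function $g$ is $C$-Lipschitz and $|g(0)|\le C$. Also $E[\epsilon|x,z]=0$, $E[\epsilon^2|x,z]\ge c$ and $E[\epsilon^4|x,z]\le C$.*

**Assumption 2.** *The law of $v$ does not depend on $n$ and has all moments. Its density is $f_v=\exp(-V)$, where $V:\mathbb R\to\mathbb R$ is smooth and each derivative of order two or more is bounded.*

This law need not be known. Examples are the Gaussian, the logistic, and a Gaussian plus any independent bounded variable.

**4.2. Conditions concerning the second dictionary.** The next assumption replaces sparsity. It involves neither $\beta$ nor $\gamma$.

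**Assumption 3.** *$E[z]=0$ and $|z|_\infty\le C$. Every index $U$ satisfies $\|U\|_k\le C_k\|U\|$ for all $k$. For every twice continuously differentiable $\psi$,*
$$T\psi(U)=E[\psi'(U)]\,U+z'e,\qquad |e|_1\le C\|U\|^2\,E\sup_{|s|\le C\|U\|}|\psi''(U+s)|.$$

**Proposition 1.** *Assumption 3 holds if $z=\Lambda F+\zeta$, where:*

*(i) The $\zeta_j$ are centered functions of independent variables $\omega_1,\omega_2,\dots$, and changing $\omega_k$ changes $\zeta_j$ by at most $w_{jk}^2$. The nonnegative matrix $(w_{jk})$ and the matrix $E[\zeta\zeta']^{-1}$ have absolute row and column sums at most $C$.*

*(ii) The factor term is absent, or else $F$ is a bounded centered vector of fixed dimension, independent of the $\omega_k$, with identity covariance, $|\Lambda_{jk}|\le C$ and $\lambda_{\min}(\Lambda'\Lambda)\ge cp$.*

The estimator uses no knowledge of this structure, and the controls may be discrete or skewed. Assumption 3 is nevertheless a real restriction. It fails for $s\to\infty$ independent signs together with all their pairwise products, since the square of their normalized sum gives $|e|_1=s-1$.

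**Proposition 2.** *Under Assumptions 1–3, every square integrable $\phi(x)$ satisfies*
$$T\phi=E[\phi\ell]\,u+z'e,\qquad |e|_1\le C\|\phi\|.$$

**4.3. Smoothness and identification.**

**Assumption 4.** *(i) On $I$, $g$ has Hölder norm of order $\alpha\ge1$ at most $C$. (ii) $K\to\infty$ and $K\log K/n\to0$. (iii) $p\ge8$, $\delta\to0$, $\delta\ge n^{-1/2+\kappa}$ and $\log p=o(n\delta^2)$.*

The last assumption is used only with rule (c).

**Assumption 5.** *$V''$ is not periodic, and $\max_j|E[z_jx]|\ge c$.*

Constants count as periodic, so Gaussian noise is excluded. Logistic noise is allowed. So is a Gaussian plus an independent nondegenerate bounded variable, for which $V''$ is a constant minus a positive integrable function.

**4.4. Global convergence.** In the expectations below, $(y,x,z)$ is a new observation and estimates are held fixed.

**Theorem 1.** *Under Assumptions 1–4 there is a scalar $t^*=O_P(1)$, determined by blocks 1–4 and the distribution, such that*
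$$\sup_{x\in I}\big|E[y(t^*)|x]-g(x)\big|=O_P(\delta).$$

*(a) If $E[g'(x)]$ is known, rule (a) gives $\hat t-t^*=O_P(\delta)$.*

*(b) If $v$ is Gaussian, then $\sup_I|E[y(0)|x]-g-l|=O_P(\delta)$ for a random affine function $l$.*

*(c) Rule (c) gives $\hat D(\hat t-t^*)=O_P(\delta)$. Under Assumption 5 there is an $A_0$, depending only on the constants and the law of $v$, such that $\Pr(|\hat D|\ge A^{-2}/2)\to1$ for every fixed $A\ge A_0$.*

*In cases (a) and (b), and in case (c) under Assumption 5 with $A\ge A_0$,*
$$\int_I(\hat g-g-l)^2=O_P(K/n+K^{-2\alpha}+\delta^2), \tag{3}$$
*where $l=0$ in cases (a) and (c).*

Suppose that $\log p=o(n^{1/(2\alpha+1)})$. Take $\kappa=1/(4\alpha+2)$, $\delta=n^{-\alpha/(2\alpha+1)}$ and $K\asymp n^{1/(2\alpha+1)}$. Then (3) is the rate of Newey (1997), which is optimal even when $\beta$ is known (Stone (1982)). The first statement in (c) does not use Assumption 5, so $\hat D$ is an observable measure of the strength of identification.

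## 5. Inference and asymptotic normality

Consider a functional $a(g)=\sum_kc_kg^{(j)}(x^k)$, with an integer $0\le j<\alpha$, finitely many distinct fixed points $x^k\in I$, and nonzero constants $c_k$. This covers values, contrasts and marginal effects. Least squares gives $a(\hat g)=\sum_ib_iy_i(\hat t)$, with weights $b_i$ that depend only on the treatments in block 8. The usual sandwich variance estimate is $\hat s^2=\sum_ib_i^2\{y_i(\hat t)-\hat g(x_i)\}^2$.

**Theorem 2.** *Suppose that the conditions for (3) hold and that $n(K^{-2\alpha}+\delta^2)/K\to0$. In case (b), suppose also that $a$ vanishes on affine functions. Then $\hat s=O_P(K^j\sqrt{K/n})$ and*
$$\{a(\hat g)-a(g)\}/\hat s\xrightarrow{d}N(0,1).$$

With the choice of $\delta$ above, the rate condition is ordinary undersmoothing, $K\gg n^{1/(2\alpha+1)}$. The variance includes the unestimated part of $z'\beta$. It has the same order as when $\beta$ is known, but its constant may be larger.

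## 6. Limits of estimation

Fix a law of $v$ satisfying Assumption 2. Let $\mathcal P_n$ contain the distributions with independent controls that satisfy Assumptions 1, 3 and 4(i), where the upper bounds in those assumptions are sufficiently large and $c$ is sufficiently small. Distances are taken in $L^2(I)$.

**Theorem 3.** *Let $p\ge n^5$. There is a $c_0>0$ such that the following hold for all large $n$ and every estimator $\check g$.*

*(i) Under some distribution in $\mathcal P_n$, with probability at least $c_0$, the distance of $\check g-g$ from the constants is at least $c_0$. If $V''$ is periodic, this distribution can be chosen with $\max_j|E[z_jx]|\ge1$.*

*(ii) Let $v$ be Gaussian and $\log p=o(n)$. Under some distribution in $\mathcal P_n$, with probability at least $c_0$, the distance of $\check g-g$ from the affine functions is at least*
$$c_0\big(n^{-\alpha/(2\alpha+1)}+\sqrt{\log p/n}\big).$$

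Part (i) shows that both halves of Assumption 5 are needed, and that the periodic laws are exactly the exceptional ones. Part (ii) matches Theorem 1(b), apart from an arbitrarily slowly diverging factor on the second term.

## 7. Conclusion

Under a linear treatment equation with independent smooth noise, and a dependence condition on the controls, dense confounding conceals at most one parameter of a nonparametric response. Assumption 5 describes when that parameter can also be recovered. These design conditions are neither weaker nor stronger than sparsity. The results are asymptotic, and finite sample performance has not been studied. In particular, $A_0$ comes from a compactness argument, and the search in rule (c), while polynomial in $p$, may have a large exponent.

## 9. Appendix: Proofs of the main results

### 9.1. Additional notation used in proofs

Constants may change from line to line. "W.p.a.1" means with probability approaching one. Let $\bar P$ be conditional expectation given the cell containing $x$. By Lemma 2, the pairs may be treated as i.i.d., with two members that are conditionally i.i.d. given their cell. Hence
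$$E[\widetilde W_1\widetilde W_2]=E[W_1(W_2-\bar PW_2)]. \tag{4}$$

For an index $Z$, use the version $PZ(x_0)=E[Zf_v(x_0-u)]/f(x_0)$. Lemma 1 gives $E[|Z|^k|x]\le C_k\|Z\|^k$ on $I$. Also $\ell=PV'(v)$, $E[\ell]=0$ and $E[x\ell]=1$, so $\|\ell\|\ge c$.

If $Z,U$ are indices and $\|U\|$ is bounded, Assumption 3 gives
$$\big|E[Z\psi(U)]-E[ZU]E[\psi'(U)]\big|\le C\,B(Z)\sup|\psi''|. \tag{5}$$

For $q\ge2$, the function $\Psi=|\cdot|_q^2/2$ satisfies (Dümbgen et al. (2010))
$$\Psi(G+h)\le\Psi(G)+h'\nabla\Psi(G)+(q-1)|h|_q^2/2. \tag{6}$$
Also $G'\nabla\Psi(G)\ge0$ and $|h'\nabla\Psi(G)|\le|h|_q|G|_q$. In dimension at most $\exp(q)$ one has $|h|_q\le3|h|_\infty$. In that dimension, (6) implies that a martingale started at zero obeys
$$E|M_i|_q^2\le9q\sum_{k\le i}E|M_k-M_{k-1}|_\infty^2. \tag{7}$$

### 9.2. Proofs of the propositions

*Proof of Proposition 1.* Let $U=z'b$ and $a_k=\sum_j|b_j|w_{jk}$. The row and column sum conditions bound the corresponding spectral norms, so $|a|_2\le C|b|_2\le C\|U\|$. Changing $\omega_k$ changes $U$ by at most $Ca_k$. Moreover $|\zeta_j|\le\sum_kw_{jk}^2\le C$ and $|F'\Lambda'b|\le C\|U\|$. Azuma's inequality gives the moment condition and $\lambda_{\max}(E[\zeta\zeta'])\le C$.

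Let $D_kX=E[X|\omega_1,\dots,\omega_k]-E[X|\omega_1,\dots,\omega_{k-1}]$. Let $\Delta_kY$ be $Y$ minus its value when $\omega_k$ is replaced by an independent copy. That second value is uncorrelated with $D_kX$. Therefore, for $X=X(\omega)$,
$$\operatorname{cov}(X,Y)=\sum_kE[D_kX\,\Delta_kY]. \tag{8}$$
Put $\bar\psi=E\sup_{|s|\le C\|U\|}|\psi''(U+s)|$ and $X_{jk}=D_k\zeta_j\,E[\Delta_kU|\omega]$. By (8), $\sum_kE[X_{jk}]=E[\zeta_jU]$. A Taylor expansion of $\Delta_k\psi(U)$ then gives
$$r_j:=E[\zeta_j\psi(U)]-E[\zeta_jU]E[\psi'(U)]=\sum_k\operatorname{cov}(X_{jk},\psi'(U))+O\Big(\bar\psi\sum_kw_{jk}^2a_k^2\Big).$$
Changing $\omega_l$ changes each of $D_k\zeta_j$ and $E[\Delta_k\zeta_j|\omega]$ by at most $2\min(w_{jk}^2,w_{jl}^2)\le2w_{jk}w_{jl}$. A second use of (8) yields
$$|\operatorname{cov}(X_{jk},\psi'(U))|\le C\bar\psi\sum_la_l\Big(w_{jk}w_{jl}a_k+w_{jk}^2\sum_i|b_i|w_{ik}w_{il}\Big).$$
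Summing over $j$ and $k$, with $w=(w_{jk})$,
$$|r|_1\le C\bar\psi\big(|wa|_2^2+|b|_2|wa|_2+|a|_2^2\big)\le C\bar\psi\|U\|^2.$$
Expansion around $\zeta'b$, which is independent of $F$, gives the same bound for $r_F=E[F\psi(U)]-E[FU]E[\psi'(U)]$.

The required vector is $e=\Sigma^{-1}(\Lambda r_F+r)$, where $\Sigma=E[zz']$. With $\Omega=E[\zeta\zeta']^{-1}$,
$$\Sigma^{-1}\Lambda=\Omega\Lambda(\mathrm{Id}+\Lambda'\Omega\Lambda)^{-1},\qquad\Sigma^{-1}=\Omega-\Sigma^{-1}\Lambda\Lambda'\Omega.$$
The columns of $\Omega\Lambda$ have $\ell_1$ norm $O(p)$, and $\lambda_{\min}(\Lambda'\Omega\Lambda)\ge cp$. So the first matrix, and then the second, is bounded as a map from $\ell_1$ to $\ell_1$. □

*Proof of Proposition 2.* For bounded $\phi$, put $\psi(s)=\int\phi(x)f_v(x-s)dx$. Then $T\phi=T\psi(u)$ and $E[\psi'(u)]=E[\phi\ell]$. With $H$ as in Lemma 1,
$$E\sup_{|s|\le C}|\psi''(u+s)|\le E[|\phi(x)|H(v)]\le C\|\phi\|.$$
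Apply Assumption 3. The general case follows by truncation and compactness of $\ell_1$ balls. □

### 9.3. Proof of Theorem 1

*Step 1: balance.* Define
$$Z_t=z'(\beta-\hat\beta-t\hat\pi),\qquad d_t=t\ell-PZ_t,\qquad\rho_t=Z_t+d_t.$$
Put $Y=z'\hat\pi$, $b=\ell+PY$ and $r=b-Y$. Then $d_t=d_0+tb$, $\rho_t=\rho_0+tr$, $P\rho_t=t\ell$, and
$$Py(t)=g-d_t+t(\ell-\hat\ell). \tag{9}$$

Let $S=E[\tilde z\tilde z']$. For $Z=z'a$, (4) and Lemma 1 give
$$Sa=E[z(Z-\bar PZ)],\qquad a'Sa\ge\|Z-PZ\|^2\ge c\|Z\|^2.$$
Since $\|\hat\ell\|\le C$ w.p.a.1, Cauchy–Schwarz shows that Lemma 3 applies to both runs of (2), conditionally on block 1. The means of the two inputs are $S\beta+E[z(g-\bar Pg)]$ and $E[z\hat\ell]$. Lemmas 2 and 3 therefore give
$$B(\rho_0)+B(r)=O_P(\delta),\qquad E[Y\ell]\ge-o_P(1),$$
and $\|Z_0\|+\|Y\|\le C$ w.p.a.1. In particular $\theta:=E[b\ell]=\|\ell\|^2+E[Y\ell]\ge c$ w.p.a.1.

Set $t^*=-E[d_0\ell]/\theta$, so that $t^*=O_P(1)$ and $E[d_{t^*}\ell]=0$. Lemma 4 yields
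$$\|d_{t^*}\|+\sup_I|d_{t^*}|+B(Z_{t^*})+|E[Z_{t^*}u]-t^*|=O_P(\delta). \tag{10}$$
The first claim follows from (9) and Lemma 2.

*Step 2: case (a).* Use (9), $|\hat\ell|\le R$ and Chebyshev's inequality. Uniformly in $t$,
$$E_m[\hat\ell y(t)]=E[g']-(t-t^*)\theta+O_P(\delta)(1+|t|).$$
Hence $\hat t-t^*=O_P(\delta)$.

*Step 3: case (b).* For Gaussian noise, $P(v-Ev)=\operatorname{var}(v)\ell$. The variable
$$r-\theta(v-Ev)=(\theta u-Y)+\{b-\theta(x-Ex)\}$$
has imbalance $B(r)$, and its conditional mean is a multiple of $\ell$. The term in braces is orthogonal to $\ell$. By Lemma 4 it is $O_P(\delta)$ uniformly on $I$. Since $Py(0)=g-d_{t^*}+t^*b$, take $l=t^*\theta(x-Ex)$.

*Step 4: case (c).* The summands in $\hat M_\chi(0)$ and $\hat M_\chi(1)$ have an envelope whose second moment is bounded w.p.a.1. Also $\log|\mathcal X_A|\le C\log p$. By (4), (7) and Lemma 2, uniformly in $\chi$ and $t$,
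$$\hat M_\chi(t)=E[\chi\rho_t]-tE[\partial_x\chi]+O_P(\delta)(1+|t|). \tag{11}$$
Let $\chi$ be the sine or cosine of $\tau x+z'a$. Then $E[\chi|z]=\psi(U)$, where $U=\tau u+z'a$, $|\psi''|\le1$ and $\tau E[\psi'(U)]=E[\partial_x\chi]$. Because $|\tau|+|a|_1\le A$, (5) and (10) give
$$E[\chi\rho_{t^*}]=t^*E[\partial_x\chi]+O_P(\delta)$$
uniformly in $\chi$. Thus $\max_\chi|\hat M_\chi(t^*)|=O_P(\delta)$, which is the first statement in (c). By (11), the slope of $\hat M_\chi$ is $E[\chi r]-E[\partial_x\chi]+O_P(\delta)$. Step 1 and Lemma 6 give the second statement.

*Step 5: the series fit.* We have $\sup_I|PY+\hat\ell|=O_P(1)$. So in every case, conditionally on blocks 1–7 and for $x\in I$,
$$y(\hat t)=g(x)+l(x)+\Delta(x)+\epsilon^*,\qquad\sup_I|\Delta|=O_P(\delta),$$
where $\epsilon^*=\epsilon+Z_{\hat t}-PZ_{\hat t}$. Given $x$, this error has mean zero, variance at least $c$, and fourth moment $O_P(1)$, uniformly on $I$.

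On each subinterval use monomials rescaled to $[0,1]$. Since $c\le f\le C$ on $I$, Bernstein's inequality and a union bound apply. They show that, w.p.a.1, every subinterval has $O(n/K)$ observations and a Gram matrix with eigenvalues of exact order $n/K$. Consequently $\hat g^{(j)}(x_0)=\sum_ib_iy_i(\hat t)$, where the weights are supported on the subinterval containing $x_0$, are exact for polynomials of the chosen degree, and satisfy
$$\max_i|b_i|\le CK^{j+1}/n,\qquad\sum_ib_i^2\asymp K^{2j+1}/n. \tag{12}$$
Taylor's theorem gives, uniformly in $x_0\in I$,
$$(\hat g-g-l)^{(j)}(x_0)=\sum_ib_i\epsilon_i^*+O_P\{K^j(K^{-\alpha}+\delta)\}. \tag{13}$$
Take $j=0$, integrate the conditional second moment, and apply Markov's inequality to obtain (3). □

### 9.4. Proof of Theorem 2

The points $x^k$ eventually lie in different subintervals. Hence (12) and (13) hold for the functional $a$, and $a(l)=0$. The remainder in (13) is $o_P(K^j\sqrt{K/n})$.

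Condition on blocks 1–7 and the treatments in block 8. Since $\max_ib_i^2/\sum_ib_i^2=O(K/n)\to0$, Lyapunov's theorem applies to $\sum_ib_i\epsilon_i^*$. By Chebyshev's inequality, the ratio of $\sum_ib_i^2\epsilon_i^{*2}$ to its conditional mean tends to one.

On the finitely many relevant subintervals, the noise in the fitted polynomial coefficients is $O_P(\sqrt{K/n})$. The residuals there differ from $\epsilon_i^*$ by $o_P(1)$ uniformly. So $\hat s^2$ is consistent in ratio for the conditional variance. □

### 9.5. Proof of Theorem 3

Use the controls, the random index $u_J$, the noise $\epsilon_0$ and the small constant $\sigma$ of Lemma 7. For each part, two mixtures over $J$ are constructed whose total variation distance tends to zero. Each has a fixed $g$. No estimator can then be close to both functions with high probability.

*Part (i).* Take $s=n^3$. Let $N\sim N(0,\sigma^2)$ be independent of everything else, $W=N+v$, and $\mu(w)=E[N|W=w]$. Then $\mu=\sigma^2\ell_W$, where $\ell_W$ is the score of $W$. It is real analytic and nonconstant, so it is nonconstant on $I$.

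If $\sigma^{-2}\ge2\sup|V''|$, the law of $N$ given $W=w$ is strongly log-concave uniformly in $w$, so its central moments are bounded. The law of $v$ given $W=w$ is an exponential family in $w$. Hence the derivatives of $w-\mu(w)$ are multiples of conditional cumulants and are bounded.

Set $x=\gamma_0z_p+u_J+v$. In the first model, $y=u_J+\epsilon_0$ and $g=0$. In the second, draw $y$ from the law of $N+\epsilon_0$ given $W=u_J+v$. Then $E[y|x,z]=\mu(x-\gamma_0z_p)$.

For the first assertion take $\gamma_0=0$. If $V''$ is periodic, Lemma 5 lets us take $\gamma_0\ge1$ to be a period of $\mu'$. In either case
$$\mu(x-\gamma_0z_p)=\mu(x)-\{\mu(\gamma_0)-\mu(0)\}z_p.$$
So the second model belongs to $\mathcal P_n$ with $g=\mu$, and $E[z_px]=\gamma_0$.

The central limit theorem in Wasserstein distance couples $u_J$ and $N$ with $E|u_J-N|=O(s^{-1/2})$. The density of $(v,\epsilon_0)$ has an integrable gradient. Therefore $(u_J+v,u_J+\epsilon_0)$ and $(N+v,N+\epsilon_0)$ are within $O(s^{-1/2})=o(1/n)$ in total variation.

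By Lemma 7, the first mixture is within $o(1)$ of the sample law in which $(x-\gamma_0z_p,y)$ is distributed as $(N+v,N+\epsilon_0)$ independently of $z$. Redrawing $y$ as above preserves that law and turns the first mixture into the second. This proves (i).

*Part (ii).* With $\beta=\gamma=0$ and Gaussian errors, the model is ordinary nonparametric regression, whose $L^2$ lower bound is $n^{-\alpha/(2\alpha+1)}$ (Stone (1982)). It holds modulo affine functions, because the bumps in its proof can be chosen orthogonal to them.

For the second term take $s=\lceil2n/\log p\rceil\to\infty$ and $x=u_J+v$. The first model again has $y=u_J+\epsilon_0$. In the second, redraw $y$ from its conditional law given $x$. This model has $\beta=0$ and $g=\mu_s:=E[u_J|x]$. By Lemma 7, both mixtures approach the same product law.

The variable $u_J$ is a rescaled binomial with spacing $h=O(s^{-1/2})$. The logarithm of its mass function given $x$ has second differences at most $-h^2/\operatorname{var}(v)$. The mass at least $k$ steps from the mode is therefore at most $2\exp\{-h^2k(k-1)/(2\operatorname{var}(v))\}$. So conditional central moments are bounded. The derivatives of $\mu_s$ are again multiples of conditional cumulants, and the second model belongs to $\mathcal P_n$.

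For $\psi$ with bounded derivatives, Taylor expansion in each summand of $u_J$ gives
$$E[u_J\psi(u_J)]=\sigma^2E[\psi'(u_J)]+\tfrac34\sigma^3s^{-1/2}E[\psi''(u_J)]+O(1/s).$$
Take $\psi=f_v(x-\cdot)$ and use $\operatorname{var}(v)\ell=x-Ev-\mu_s$. Uniformly on $I$,
$$\{1+\sigma^2/\operatorname{var}(v)\}\mu_s=\text{an affine function}+\tfrac34\sigma^3s^{-1/2}f''/f+O(1/s).$$
By the central limit theorem, $f''/f$ converges boundedly on $I$ to a polynomial of degree exactly two. Hence $\mu_s$ is at distance at least $cs^{-1/2}$ from the affine functions. □

### 9.6. Lemmas

Assumptions 1–3 and 4(iii) are in force where relevant.

**Lemma 1.** *(i) $V'(v)$ and $H(v)=\sup_{|s|\le C}|f_v''(v+s)|/f_v(v)$ have all moments.*

*(ii) $f_v$ and its derivatives are bounded, and $|f_v^{(j)}|\le C_j(\log n)^{j/2}(f_v+n^{-2})$. The same holds for $f$, and $f\ge c$ on $I$.*

*(iii) $\|Z-PZ\|\ge c\|Z\|$ for indices, and $\|\phi-T\phi\|\ge c\|\phi\|$ for functions of $x$.*

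*Proof.* Put $L=\sup|V''|$. Then
$$|V(v+s)-V(v)-sV'(v)|\le Ls^2/2,\qquad|f_v^{(j)}|\le C_j(1+|V'|)^jf_v.$$
Exponentiating the first inequality and integrating over $v$ gives $E\exp\{sV'(v)\}\le\exp(Ls^2/2)$. Also $H\le C\exp(C|V'|)$, which proves (i).

Integrating instead over those $s$ with $sV'(v)\le0$ shows that $f_v$ is bounded. Taking $s=-V'/L$ gives $V'^2\le2L(V-\inf V)$. Thus $|f_v^{(j)}|\le C_jf_v\{1+\log(\sup f_v/f_v)\}^{j/2}$, which implies the bounds for $f_v$. They pass to $f=E[f_v(\cdot-u)]$. Chebyshev's inequality for $u$ gives $f\ge c$ on $I$.

For every constant $a$, $\|Z-a\|_4\le C\|Z-a\|$. So for a large fixed $M$, $E[(Z-a)^21\{|u|\le M\}]\ge\|Z\|^2/2$. Therefore
$$\|Z-PZ\|^2\ge\min_{|v|\le M+1}f_v(v)\int_0^1E[\{Z-PZ(s)\}^21\{|u|\le M\}]ds\ge c\|Z\|^2.$$
Finally, $\|T\phi\|^2=E[\phi\,PT\phi]\le\sqrt{1-c}\,\|\phi\|\|T\phi\|$, which gives the last claim. □

**Lemma 2.** *(i) W.p.a.1, the matched pairs coincide with pairs that are i.i.d. given block 1 and satisfy (4).*

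*(ii) W.p.a.1, $\|g-\bar Pg\|\le C\delta$ and $\|PZ-\bar PZ\|\le C\delta\|Z\|$ for all indices.*

*(iii) $\|\hat\ell-\ell\|+\sup_I|\hat\ell-\ell|=O_P(\delta)$.*

*Proof.* By Chernoff bounds, all cells have probability between $R/(2m)$ and $3R/m$ w.p.a.1. Extend each pool of partners to an infinite i.i.d. sequence. Matching then produces i.i.d. pairs of the required kind. The first $2m$ members of each pool suffice except with probability $Cn\exp(-cR)$. This proves (i).

Note that $R^3/\sqrt n\le\delta$. By the moment conditions, truncating $x$ or a normalized index at $\pm R$ has an effect smaller than any power of $1/n$. The parts of the cells inside $[-R,R]$ have total length $2R$, so $\|x-\bar Px\|^2\le CR^3/n$. Any $M$-Lipschitz $\phi$ therefore satisfies $\|\phi-\bar P\phi\|\le CMR^{3/2}/\sqrt n$. This handles $g$.

Put $f_+=f+n^{-2}$. Then $E[n^{-2}/f_+(x)]\le CRn^{-2}$, so $\|n^{-2}/f_+\|_4\le CR^{1/4}/\sqrt n$. For $\|Z\|=1$ define
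$$\phi(x_0)=E[Z1\{|Z|\le R\}f_v(x_0-u)]/f_+(x_0).$$
This function is $CR\sqrt{\log n}$-Lipschitz by Lemma 1, and $\|PZ-\phi\|\le CR^{5/4}/\sqrt n$. This proves (ii).

By Lemma 1, $f_+$ changes by at most a factor of two over a distance $1/R$ when $n$ is large. The usual bias and variance bounds give
$$E[(\hat f^{(j)}-f^{(j)})^2]\le Cf_+R^{2j+1}/n,\qquad j\le2.$$
Let $\ell_+=-f'/f_+$, so that eventually $|\ell_+|\le R$. Consider separately whether the denominator of $\hat\ell$ exceeds $f_+/2$. In both cases
$$|\hat\ell-\ell_+|\le4(|\hat f'-f'|+R|\hat f-f|)/f_+.$$
Integrate the square against $f$ over $[-R,R]$, and use the bound $2R$ elsewhere. This gives $\|\hat\ell-\ell_+\|=O_P(R^2/\sqrt n)$. Also $\|\ell-\ell_+\|\le\|\ell\|_4\|n^{-2}/f_+\|_4\le C\delta$.

On $I$, the inequality $\sup h^2\le C\int(h^2+h'^2)$ gives $\sup|\hat\ell-\ell_+|=O_P(R^{5/2}/\sqrt n)$, while $|\ell-\ell_+|\le Cn^{-2}$. □

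**Lemma 3.** *Let $(\xi_i,\tilde z_i)$ be i.i.d., with $\mu=E[\xi]$ and $S=E[\tilde z\tilde z']$. Suppose that $|\tilde z|_\infty\le C$, $E|\xi|_\infty^2\le C$, and $|\mu'a|\le C(a'Sa)^{1/2}$ for all $a$. Then the output of (2) satisfies*
$$|\mu-S\bar a|_\infty=O_P(\delta),\qquad\mu'\bar a\ge\bar a'S\bar a/2-o_P(1).$$
*In particular, $\bar a'S\bar a\le C$ w.p.a.1.*

*Proof.* Let $\sigma_i^2=a_i'Sa_i$. Given the past, $G_i-G_{i-1}$ has mean $\mu-Sa_i$, and its squared sup norm has mean at most $C(1+\sigma_i^2)$. By (6) and $\eta q\to0$,
$$\eta E[\Psi(G_i)-\Psi(G_{i-1})]\le E[C\sigma_i-\sigma_i^2+C\eta q(1+\sigma_i^2)]\le C-E[\sigma_i^2]/2.$$
Summation gives $E|G_i|_q^2\le Ci/\eta$ and $\sum_{k\le i}E[\sigma_k^2]\le Ci$.

Write $G_i=i\mu-Ss_i+M_i$, where $s_i=\sum_{k\le i}a_k$ and $M_i$ is a martingale. By (7), $E|M_i|_q^2\le Cqi$. The first claim follows from $\mu-S\bar a=(G_m-M_m)/m$.

Put $X_i=s_i'Ss_i/2$. For $i\ge2$, the inequality $a_i'G_{i-1}\ge0$ implies
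$$\mu'a_i\ge\frac{X_i-X_{i-1}-\sigma_i^2/2-|a_i'M_{i-1}|}{i-1}.$$
Since $a_1=0$ and $X_i\ge0$, summation by parts gives
$$\sum_{i=2}^m\frac{X_i-X_{i-1}}{i-1}\ge\frac{X_m}m,\qquad\sum_{i=2}^m\frac{E[\sigma_i^2]}{i-1}\le C\log m.$$
Also $E|a_i'M_{i-1}|\le\eta E[|G_{i-1}|_q|M_{i-1}|_q]\le C(i-1)\sqrt{\eta q}$. Sum over $i$ and divide by $m$ to obtain the second claim. The last claim follows from $\mu'\bar a\le C(\bar a'S\bar a)^{1/2}$. □

**Lemma 4.** *Let $Z$ be an index, $d=t\ell-PZ$ and $\rho=Z+d$. If $E[d\ell]=0$, then*
$$\|d\|+\sup_I|d|+B(Z)+|E[Zu]-t|\le C\,B(\rho).$$

*Proof.* We have $E[d\rho]=tE[d\ell]=0$. By Proposition 2, $Td=z'e$ with $|e|_1\le C\|d\|$. Since $d-Td$ is orthogonal to all indices, Lemma 1 gives
$$c\|d\|^2\le\|d-Td\|^2=E[(d-Td)\rho]=-e'E[z\rho]\le C\|d\|B(\rho).$$
Next, $B(Z)\le B(\rho)+C\|d\|$ and $E[Zu]=E[xPZ]=t-E[xd]$. Finally, (5) with $\psi=f_v(x_0-\cdot)$ gives $\sup_I|PZ-E[Zu]\ell|\le CB(Z)$, which bounds $\sup_I|d|$. □

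**Lemma 5.** *Let $W=N+v$, where $N\sim N(0,\sigma^2)$ is independent of $v$ and $\sigma\ge0$. Then $\ell_W'$ is periodic if and only if $V''$ is periodic.*

*Proof.* Integrating twice shows that the second derivative of a log density is periodic exactly when some nontrivial exponential tilt of the law is a translate of it. Tilting $W$ by $\exp(kW)$ gives the law of $v_k+N+k\sigma^2$, where $v_k$ has the tilted law of $v$. A Gaussian characteristic function has no zeros. So this law is a translate of that of $W$ exactly when the law of $v_k$ is a translate of that of $v$. □

**Lemma 6.** *Let Assumption 5 hold and fix $M$. There is an $A_0$ with the following property. Suppose that $A\ge A_0$ and $r=b(x)-Y$, where $Y$ is an index, $\|b\|+\|Y\|\le M$, $E[b\ell]\ge1/M$ and $B(r)\le A^{-2}$. Then*
$$\max_{\chi\in\mathcal X_A}|E[\chi r]-E[\partial_x\chi]|\ge A^{-2}.$$

*Proof.* Otherwise there is a sequence of counterexamples with $A\to\infty$. All limits are along subsequences of it.

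*Step 1: split $u$.* Let $a_\lambda$ minimize $\|u-z'a\|^2+2\lambda|a|_1$, with minimum $Q(\lambda)\in[0,C]$. Then $Q(\lambda)-Q(\lambda/2)\ge\lambda|a_\lambda|_1$. Put $J=\lfloor\log_4A\rfloor$. Some $\lambda\in\{2^{-J-1},\dots,2^{-2J}\}$ has $\lambda|a_\lambda|_1\le C/J$, and hence $|a_\lambda|_1=o(A)$.

Let $u_1=z'a_\lambda$ and $u_2=u-u_1$. Both have bounded norm. The first order conditions give $B(u_2)\le\lambda\to0$ and $E[u_1u_2]\to0$. Assumption 5 gives $B(u_1)\ge c-o(1)$, so $\|u_1\|$ is bounded away from zero.

By Proposition 2, $Tb=\theta u+u_3$, where $\theta=E[b\ell]$, $u_3=z'e$ and $|e|_1\le C$. Thus $E[u_2u_3]\to0$. The index $Z=Tb-Y$ has $B(Z)=B(r)$, and
$$b=r+\theta u+u_3-Z. \tag{14}$$
We may suppose that $\theta$ and $E[Zu]$ converge, and that $(u_1,u_2,u_3)$ converges in law, with all moments, to $(U_1,N,U_3)$. The variable $U_1$ is nondegenerate.

*Step 2: the limit of $u_2$.* Let $\sigma^2=E[N^2]$, and let $\Phi(\tau,s_1,s_3)$ be the characteristic function of $(N,U_1,U_3)$. Apply (5) to the indices $u_2$ and $\tau u_2+s_1u_1+s_3u_3$. In the limit, $\partial_\tau\Phi=-\tau\sigma^2\Phi$. Hence $N$ is Gaussian, possibly degenerate, and independent of $(U_1,U_3)$. With $v$ independent of these variables, put $W=N+v$ and $X=U_1+W$.

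*Step 3: the moment conditions.* Fix real $\tau,s_1,s_3$ and let $\chi=\exp\{\mathrm i(\tau x+s_1u_1+s_3u_3)\}$. Its coefficient vector $a$ on $z$ has $|a|_1=o(A)$. Round the coordinates of $a$ independently and without bias to neighboring multiples of $A^{-2}$. The result $a^*$ satisfies
$$E|a^*|_1=|a|_1,\qquad E\|z'(a^*-a)\|^2\le C|a|_1A^{-2}.$$
Round $\tau$ as well. By Markov's inequality, the real and imaginary parts of $\chi$ and their $x$-derivatives are approximated in $L^2$ by members of $\mathcal X_A$ and their $x$-derivatives. Therefore $E[\chi r]-\mathrm i\tau E[\chi]\to0$.

Since $|a|_1B(Z)\to0$, (5) also gives $E[\chi Z]-\mathrm i\tau E[Zu]E[\chi]\to0$.

Let $\chi_\infty=\exp\{\mathrm i(\tau X+s_1U_1+s_3U_3)\}$. Integration by parts gives $E[N\chi_\infty]=\mathrm i\tau\sigma^2E[\chi_\infty]$ and $E[\ell_W(W)\chi_\infty]=\mathrm i\tau E[\chi_\infty]$. Writing $\theta$ for its limit, (14) yields
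$$E[\chi b]\to E[\chi_\infty\{\theta U_1+U_3+c_1\ell_W(W)\}], \tag{15}$$
where $c_1=1+\theta\sigma^2-\lim E[Zu]$.

*Step 4: the limit of $b$.* The densities $f$ converge pointwise to the positive density $f_X$ of $X$. The functions $E[\chi|x]$ and $\ell$ converge pointwise to their counterparts for $X$, and have bounded fourth moments. By truncation and Scheffé's lemma, their products with $\sqrt f$ converge strongly in $L^2(\mathbb R)$.

We may suppose that $b\sqrt f$ converges weakly to $b_\infty\sqrt{f_X}$. Then $E[\chi b]\to E[\chi_\infty b_\infty(X)]$ and $E[b_\infty\ell_X]=\theta\ge1/M$. Uniqueness of Fourier transforms and (15) give
$$b_\infty(U_1+W)=\theta U_1+U_3+c_1\ell_W(W)\quad\text{a.s.}$$
The variable $W$ has a positive density and is independent of $(U_1,U_3)$. So, for almost every value of $(U_1,U_3)$, this identity holds for Lebesgue almost every value of $W$.

If $c_1=0$, then $b_\infty$ is constant, which contradicts $E[b_\infty\ell_X]>0$. If $c_1\ne0$, compare two values $h_1\ne h_2$ of $U_1$. The difference $\ell_W(x-h_1)-\ell_W(x-h_2)$ is constant, so $\ell_W'$ is periodic. By Lemma 5, this contradicts Assumption 5. □

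The last lemma is a second moment calculation of the kind used by Bradic, Fan and Zhu (2022), here for non-Gaussian variables.

**Lemma 7.** *Let $p\ge n^5$, and let $s=n^3$ or $s=\lceil2n/\log p\rceil$. Take independent controls, where $z_p$ is a random sign and each other $z_j$ equals $2$ with probability $1/5$ and $-1/2$ otherwise. Form $s$ disjoint groups of size $\lfloor(p-1)/s\rfloor$ from the first $p-1$ controls, and let $J$ contain one independent uniform draw from each group. Put*
$$u_J=\sigma s^{-1/2}\sum_{j\in J}z_j,\qquad O=(u_J+v,\;u_J+\epsilon_0),$$
*where $\epsilon_0$ is independent standard normal. For a small fixed $\sigma>0$, the mixture over $J$ of the law of $n$ copies of $(O,z)$ is within $o(1)$ in total variation of the law in which $O$ and $z$ are independent.*

*Proof.* The marginal law of $O$ does not depend on $J$. Let $L_J$ be the likelihood ratio of one observation against the product law, and let $E_0$ be expectation under that law. The $\chi^2$ divergence of the mixture is $E_{J,J'}[(E_0[L_JL_{J'}])^n]-1$, where $J'$ is an independent copy of $J$.

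Let $k=|J\cap J'|$ and let $U$ be the part of $u_J$ coming from $J\cap J'$. Integrating out the other controls shows that $E_0[L_JL_{J'}]-1$ is the $\chi^2$ divergence of the law of $(U,O)$ from the product of its marginals. By data processing, this can only increase if $O$ is replaced by $(U+v,U+\epsilon_0)$.

Let $F_0$ be the density of $(v,\epsilon_0)$. The second derivative of $\log F_0$ along $\mathbf 1=(1,1)$ is bounded by some $L$. Jensen's inequality and a second difference bound give
$$E[F_0(o-U\mathbf 1)]\ge F_0(o)\exp(-LE[U^2]/2),\qquad\frac{F_0(o-U\mathbf 1)^2}{F_0(o)}\le\exp(LU^2)F_0(o-2U\mathbf 1).$$
The variable $U$ is sub-Gaussian with variance proxy $C\sigma^2k/s$. So, for small $\sigma$,
$$E_0[L_JL_{J'}]\le\exp(LE[U^2]/2)\,E[\exp(LU^2)]\le\exp(k/s).$$
The overlap $k$ is binomial with $s$ trials and success probability at most $2s/p$. The divergence is therefore at most
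$$\exp\big[2s^2\{\exp(n/s)-1\}/p\big]-1.$$
The exponent is $O(n^4/p)$ for the first choice of $s$ and $O(n^2/\sqrt p)$ for the second. Both tend to zero. □
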